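\documentclass[10pt,a4paper]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{fullpage}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cm}{\mathcal{C}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{A convex-minorant approximation for layered networks\\ with many nodes in heavy traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a two-layered network in which $N$ nodes with Markovian routing share one processor. The weight of a node is its queue length, truncated at a limit chosen by the user. For two nodes and a unique bottleneck, it is known that in heavy traffic the queue lengths are a function of the total workload, and that all work above a critical level waits at the bottleneck. We ask how many nodes this picture tolerates. We assume Poisson arrivals, light-tailed service times, nodes of comparable size and load $1-\theta/n$, and we let $N\to\infty$ with $N\log^2n=o(n)$. The ratios of load to limit are proportional to independent samples from a bounded density that is continuous and positive at its upper endpoint, so the bottleneck is unique. State-space collapse then holds if $N=o(\sqrt n)$. It fails, for all uniformly Lipschitz lifting maps, if $N$ is at least of order $\sqrt n$. On both sides of this threshold we approximate the whole queue-length vector by an explicit functional of the workload path, built from the greatest convex minorant of the work above the critical level. This also gives a closed-form approximation, in steady state, for the mean numbers of customers in excess of the limits.
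\end{abstract}

\section{Introduction}

We consider a queueing network whose nodes compete for a common processor. In the first layer, customers move between the nodes by Markovian routing and are served in order of arrival. In the second layer, the processor is divided among the nodes in proportion to their queue lengths, where the queue length of node $j$ is truncated at a limit $K_j$. One may think of the nodes as thread pools on one machine. The bottleneck is the node with the largest ratio $\rho_j/K_j$ of load to limit. Our aim is to determine where the customers wait when the load is close to one and the number of nodes is large.

For two nodes the answer was found by Aveklouris, Vlasiou, Zhang and Zwart \cite{AVZZ}. They prove a state-space collapse (SSC) property: if the bottleneck is unique, the queue lengths are asymptotically a piecewise linear function of the total workload $W$. Up to a critical workload $w^*$ the queues are proportional to the loads, and all further work waits at the bottleneck.

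With $N$ nodes, the bottleneck is still unique for generic parameters, but it has close competitors. Let the load be $1-\theta/n$. Each node has a throughput of order $1/N$, and the two largest ratios typically differ by a fraction of order $1/N$. Work therefore moves from the runner-up to the bottleneck at a rate of order $N^{-2}$. Moving an amount of order $n$ takes time $nN^2$, while the workload itself changes by that amount in time $n^2$. This suggests a threshold at $N\asymp\sqrt n$. We prove that this is the threshold, and we find what replaces SSC beyond it. Throughout, arrivals are Poisson, service times have exponential moments, and the nodes are of comparable size. The threshold is proved for randomly sampled ratios, with $N\to\infty$ and $N\log^2n=o(n)$.

Our main result, Theorem~\ref{thm:main}, holds under deterministic conditions on the ratios, which the random ratios satisfy. It can be described as follows. Take the greatest convex minorant of the path of $(W-w^*)^+$ up to the present time. Each linear piece of the minorant represents work that has accumulated at a certain rate. This work is divided among the nodes by a water-filling rule, and the steeper the piece, the more nodes receive a share. Adding the shares over the pieces gives the excess of each queue over its limit. For random ratios and $N=o(\sqrt n)$, only the bottleneck receives a non-negligible share, and we recover the lifting map of \cite{AVZZ}. For random limits and $N\gg\sqrt n$, the bottleneck queue is only of order $n^{3/2}/N$, and it is proportional to the integral of the square root of the slope of the minorant.

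The proof has two steps. The first is deterministic. We consider fluid queues with a common input and different drain rates, and show that they can be recovered, in a stable way, from a weighted sum of their contents. In the second step we compare the network with such a family of fluid queues. For this we apply to the stochastic network the time change that is used in \cite{AVZZ} for the fluid model; it is a relative of the virtual time of \cite{PG}. The usual method of Bramson \cite{Br} and Williams \cite{Wi} is not available here, since beyond the threshold the network relaxes no faster than its workload moves.

The model with one node is related to the limited processor sharing queue, whose diffusion limit is derived in \cite{ZDZ}. For generalized processor sharing with a fixed number of classes, Ramanan and Reiman \cite{RR1,RR2} obtain a reflected diffusion with one coordinate, and one source of noise, for each critical class. In our regime the noise of each individual node disappears. A single reflected Brownian motion (RBM) drives all queues, but they depend on its past. Jackson networks with many nodes in heavy traffic have recently been studied by Atar \cite{At}, in a mean-field regime.

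Our work is also connected to condensation. In large closed Jackson networks \cite{MY} and in disordered zero-range processes \cite{Ev,KF}, mass above a critical density collects in equilibrium at the slowest nodes. The approach to this equilibrium is known to be slow, and the scaling arguments in \cite{KF,JB} are close to the heuristic above. In our network the total mass fluctuates, and beyond the threshold the condensate dissolves before it has settled. The nesting of fluid queues that we use is familiar from tandem fluid networks \cite{Ke}, and convex minorants of Brownian paths are studied in \cite{Gr}. To our knowledge, neither the threshold nor the convex-minorant approximation has appeared before.

The remainder of the paper has three parts. Section~\ref{sec:model} describes the model and its dynamics. Section~\ref{sec:fluid} defines the lifting map and contains the deterministic step. The theorems are stated and proved in Section~\ref{sec:diff}.

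\section{Model}\label{sec:model}

We consider a sequence of networks indexed by $n$. All parameters, including the number of nodes $N$, may depend on $n$, and we suppress this index.

\subsection{Preliminaries and model description}

For a vector $x$ we write $|x|=\sum_j|x_j|$, and for a function $f$ of time we write $f[s,t]=f(t)-f(s)$.

Customers arrive at node $j\in\{1,\dots,N\}$ according to a Poisson process of rate $\lambda_j$. Service times at node $j$ are positive, with distribution $B_j$ and mean $\beta_j=1/\mu_j$. After service at node $j$, a customer moves to node $l$ with probability $p_{jl}$. The matrix $P=(p_{jl})$ has spectral radius less than one. Arrivals, service times and routing decisions are independent. Unless stated otherwise, the network starts empty.

Node $j$ has a limit $K_j\ge1$, which need not be an integer. Let $Q_j$ be the number of customers at node $j$, and put
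\[
M_j=\min\{Q_j,K_j\},\qquad X_j=(Q_j-K_j)^+,\qquad S=\sum_jM_j .
\]
We call $X_j$ the \emph{excess} of node $j$. The first customer at node $j$ is served at rate $M_j/S$, as in \cite{AVZZ}. For exponential service times and integer limits, the same queue-length process arises if node $j$ has $K_j$ servers and all busy servers share the processor equally.

Let $G=(I-P^T)^{-1}$, so that $G_{jl}$ is the mean number of visits to $j$ by a customer who starts at $l$. Define
\[
\gamma=G\lambda,\qquad \rho_j=\gamma_j\beta_j,\qquad \rho=\sum_j\rho_j,\qquad \tau=G^T\beta .
\]
Then $\tau_j$ is the mean of the total service requirement $s_j$ of a customer who starts at $j$. We put $\sigma^2=\sum_j\lambda_j\E s_j^2$.

\begin{ass}\label{ass:basic}
We have $\rho=1-\theta/n$ for a fixed $\theta>0$, and $N\to\infty$ with $N\log n=o(n)$. There is a constant $C_0$ such that, for all $n$ and $j$,
\[
N\lambda_j,\ N\gamma_j,\ \beta_j,\ \tau_j,\ NK_j/n\ \in\ [1/C_0,C_0],\qquad \int e^{x/C_0}\,dB_j(x)\le C_0 .
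\]
\end{ass}

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the node. Since $\gamma=G\lambda$ and $\tau=G^T\beta$, all row and column sums of $G$ are at most $C$. In particular, the number of visits of a customer has bounded mean from every starting node, and hence uniformly geometric tails. It follows that $\E e^{cs_j}\le C$.

\begin{defn}[Slack and critical workload]
Let
\[
r=\min_j\frac{K_j}{\rho_j},\qquad k_j=\frac{K_j}{r\rho_j},\qquad y_j=1-\frac1{k_j},\qquad w^*=r\sum_j\tau_j\rho_j .
\]
We call $y_j\in[0,1)$ the slack of node $j$, and $w^*$ the critical workload. A node with zero slack is a bottleneck.
\end{defn}

Both $r$ and $w^*$ lie between $cn$ and $Cn$, and $1\le k_j\le C$.

\subsection{System dynamics}

Let $W(t)$ be the total remaining service requirement of all customers present, including their future visits. The processor is work conserving, so $W$ is the workload of an $M/G/1$ queue with load $\rho$. We take $W$ left-continuous and $Q$ right-continuous, and we put
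\[
V(t)=(W(t)-w^*)^+ .
\]

Let $T_j(t)$ be the amount of service given to node $j$ by time $t$. We define the noise $\xi_j$ by
\begin{equation}\label{eq:balance}
Q_j(t)=\lambda_jt+\sum_lp_{lj}\mu_lT_l(t)-\mu_jT_j(t)+\xi_j(t).
\end{equation}
We use the clock
\[
u(t)=\int_0^t\frac{ds}{\max\{S(s),1\}},
\]
for which $dT_j=M_j\,du$. Define
\[
z_j=\frac{Q_j}{r\rho_j},\qquad \phi_j=\frac{M_j}{r\rho_j}=\min\{z_j,k_j\},\qquad \phi_0=\frac{\max\{S,1\}}r=\max\Big\{\sum_{j\ge1}\rho_j\phi_j,\frac1r\Big\}.
\]
The reversed routing probabilities are $\tilde p_{jl}=\gamma_lp_{lj}/\gamma_j$ for $l\ge1$, and $\tilde p_{j0}=\lambda_j/\gamma_j\ge c$. They sum to one over $l\ge 0$. Since $dt=r\phi_0\,du$, equation \eqref{eq:balance} becomes
\begin{equation}\label{eq:clock}
\beta_jz_j[s,t]=\frac{Q_j[s,t]}{r\gamma_j}=\int_s^t(\iota_j-\phi_j)\,du+\frac{\xi_j[s,t]}{r\gamma_j},\qquad \iota_j=\sum_{l=0}^N\tilde p_{jl}\phi_l .
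\end{equation}

\section{Fluid analysis}\label{sec:fluid}

This section is deterministic. We first define the lifting map, which acts on the path of the workload. We then show that it arises from a family of fluid queues.

\subsection{The lifting map}

Define
\begin{equation}\label{eq:psi}
\nu_j=\frac{\gamma_jk_j}{G_{jj}},\qquad \pi_j=\tau_j\nu_j,\qquad \psi(x)=\sum_j\pi_j(x-y_j)^+,\quad x\ge0 .
\end{equation}
The weights $\nu_j$ and $\pi_j$ lie between $c/N$ and $C/N$. The function $\psi$ is a convex increasing bijection of $[0,\infty)$, with right derivative $\psi'(x)=\sum_{j:y_j\le x}\pi_j$.

Let $\cm_t$ be the greatest convex minorant of $V$ on $[0,t]$. The path $V$ is nonnegative and lower semicontinuous, and $V(0)=0$. Hence $\cm_t$ is continuous and nondecreasing, with $\cm_t(0)=0$ and $\cm_t(t)=V(t)$.

\begin{defn}[Lifting map]
For $1\le j\le N$, let
\begin{equation}\label{eq:lift}
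q_j(t)=\nu_j\int_0^t\Big(\psi^{-1}\big(\cm_t'(s)\big)-y_j\Big)^+ds .
\end{equation}
\end{defn}

By \eqref{eq:psi}, $\sum_j\tau_jq_j(t)=V(t)$. Let $\ell_t(v)$ be the length of the set $\{s\in[0,t]:\cm_t'(s)>v\}$. A function and its convex minorant have the same affine minorants, so for $v\ge0$,
\begin{equation}\label{eq:F}
F_t(v):=\min_{0\le s\le t}\{V(s)+v(t-s)\}=\int_0^t\min\{\cm_t'(s),v\}\,ds=\int_0^v\ell_t(v')\,dv' .
\end{equation}
By Fubini's theorem,
\begin{equation}\label{eq:lift2}
q_j(t)=\nu_j\hat b_{y_j}(t),\qquad\text{where}\quad \hat b_y(t)=\int_y^\infty\ell_t(\psi(x))\,dx,
\end{equation}
and for $x\geq 0$,
\begin{equation}\label{eq:tail}
\sum_j\pi_j\min\{\hat b_{y_j}(t),\hat b_x(t)\}=\int_x^\infty\ell_t(\psi(x'))\psi'(x')\,dx'=V(t)-F_t(\psi(x)).
\end{equation}

\subsection{Fluid queues with a common input}

Let $Y$ be a continuous function. For $y\ge0$ define
\begin{equation}\label{eq:b}
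b_y(t)=\max_{0\le s\le t}\{Y[s,t]-y(t-s)\}.
\end{equation}
This is the content of a fluid queue with net input $Y$ and an additional drain $y$. As a function of $y$ it is convex, with slope in $[-t,0]$. The following nesting property is standard, and we include the short proof.

\begin{lem}\label{lem:nest}
For $0\le y<x$,
\[
b_y(t)-b_x(t)=\min_{0\le s\le t}\{b_y(s)+(x-y)(t-s)\},
\]
and the minimum is attained at the last zero of $b_x$ in $[0,t]$.
\end{lem}

\begin{proof}
Fix $s\le t$, and let $s_0$ attain the maximum that defines $b_y(t)$. If $s_0\ge s$, then $b_y(t)\le b_x(t)+(x-y)(t-s)$. If $s_0<s$, then
\[
b_y(t)\le b_y(s)+Y[s,t]-y(t-s)\le b_y(s)+b_x(t)+(x-y)(t-s).
\]
This proves one inequality. If $s$ is the last zero of $b_x$, then $b_x(t)=Y[s,t]-x(t-s)$, while $b_y(t)\ge b_y(s)+Y[s,t]-y(t-s)$. This proves the other.
\end{proof}

\subsection{Recovering the queues from their total content}

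In our application $Y$ is not known explicitly. We only know that a weighted sum of the queues is close to $V$, up to a remainder that vanishes whenever a certain queue is empty. The next result shows that this is enough.

\begin{prop}\label{prop:invert}
Fix $t,\bar v,\delta>0$. Let $\bar x=\psi^{-1}(\bar v)$ and $Z=V(t)-F_t(\bar v)$, and let $H$ be a set of nodes that contains $\{j:y_j\le\bar x\}$. Suppose that there is a function $R\ge0$ such that, for all $s\le t$,
\begin{equation}\label{eq:hyp}
\Big|V(s)-\sum_{j\in H}\pi_jb_{y_j}(s)-R(s)\Big|\le\delta,\qquad\text{and}\qquad R(s)\le\delta\ \text{ if }\ b_{\bar x}(s)=0 .
\end{equation}
Let $\tilde\ell(v)$ be the value of $-\partial_yb_y(t)$ at $y=\psi^{-1}(v)$. Then
\begin{align}
\int_0^{\bar v}|\tilde\ell(v)-\ell_t(v)|\,dv&\le\sqrt{6t\bar v\delta},\label{eq:inv1}\\
R(t)+\sum_{j\in H}\pi_j\min\{b_{y_j}(t),b_{\bar x}(t)\}&\le Z+3\delta,\label{eq:inv2}\\
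\sum_j\tau_j\big|\ind{j\in H}\nu_jb_{y_j}(t)-q_j(t)\big|&\le2Z+3\delta+\sqrt{6t\bar v\delta}.\label{eq:inv3}
\end{align}
\end{prop}

\begin{proof}
For $v\le\bar v$ and $x=\psi^{-1}(v)$, put
\[
\tilde F(v)=\sum_j\pi_j\big(b_{y_j}(t)-b_x(t)\big)^+=\int_0^v\tilde\ell(v')\,dv' .
\]
The minimizer in Lemma~\ref{lem:nest} does not depend on $y$. Therefore
\[
\tilde F(v)=\min_{0\le s\le t}\Big\{\sum_{j:y_j<x}\pi_jb_{y_j}(s)+v(t-s)\Big\},
\]
and the minimum is attained at a zero of $b_x$. By \eqref{eq:hyp}, the sum in braces is always at most $V(s)+\delta$. At a zero of $b_x$ we have $b_y(s)=0$ for all $y\ge x$, so there the sum is at least $V(s)-2\delta$. Comparing with \eqref{eq:F}, we see that $D=\tilde F-F_t$ satisfies $|D|\le2\delta$ on $[0,\bar v]$.

The derivative $D'=\tilde\ell-\ell_t$ is a difference of two monotone functions with values in $[0,t]$, and $D(0)=0$. Integration by parts gives $\int_0^{\bar v}(D')^2\le6t\delta$. The Cauchy--Schwarz inequality now gives \eqref{eq:inv1}.

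The left-hand side of \eqref{eq:inv2} equals $R(t)+\sum_{j\in H}\pi_jb_{y_j}(t)-\tilde F(\bar v)$, which is at most $Z+3\delta$.

For \eqref{eq:inv3}, write $b_y=(b_y-b_{\bar x})^++\min\{b_y,b_{\bar x}\}$, and split $\hat b_y$ in the same way. The first terms satisfy
\[
\sum_j\pi_j\big|(b_{y_j}-b_{\bar x})^+-(\hat b_{y_j}-\hat b_{\bar x})^+\big|\le\int_0^{\bar x}|D'(\psi(x))|\psi'(x)\,dx=\int_0^{\bar v}|D'| .
\]
The second terms are bounded by \eqref{eq:inv2} and \eqref{eq:tail}.
\end{proof}

\section{Diffusion approximations}\label{sec:diff}

Fix $T>0$; constants may now depend on $T$. For random quantities, the symbols $o(\cdot)$ and $O(\cdot)$ are understood in probability as $n\to\infty$, uniformly in $t\in[0,Tn^2]$.

On this time scale the relevant slopes of $\cm_t$ are of order $1/n$. For $a\in\mathbb N$ we therefore put
\[
x_a=\psi^{-1}(a/n),\qquad H_a=\{j:y_j\le2x_a\},\qquad \chi_a=\sum_{j,l\in H_a,\ j\ne l}G_{jl}.
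\]
The nodes in $H_a$ are those that compete with the bottleneck. Since $\psi(x)\ge cx/N$, we have
\begin{equation}\label{eq:xa}
x_a\le CaN/n .
\end{equation}

\begin{ass}\label{ass:slack}
The empirical distribution of $y_1,\dots,y_N$ converges weakly to a law that has $0$ in its support but no atom at $0$. Moreover, for every $a\in\mathbb N$,
\begin{equation}\label{eq:sparse}
|H_a|^2\log N=o(N),\qquad \chi_a\to0,\qquad \log n\sum_{j\notin H_a}\frac1{y_j}=o(n).
\end{equation}
\end{ass}

In words, the slacks are spread out, and a customer rarely visits two different competitors. Our main result is the following.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:basic} and \ref{ass:slack},
\begin{align}
\sum_j\Big|M_j(t)-r\rho_j\min\Big\{\frac{W(t)}{w^*},1\Big\}\Big|&=o(n),\label{eq:main1}\\
\sum_j\Big|X_j(t)-\nu_j\int_0^t\Big(\psi^{-1}\big(\cm_t'(s)\big)-y_j\Big)^+ds\Big|&=o(n).\label{eq:main2}
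\end{align}
\end{thm}

Since $Q=M+X$ and the scaled workload is asymptotically an RBM, the theorem expresses all $N$ queues through one Brownian path. In steady state, the mean of this functional can be computed. Let $X(\infty)$ have the stationary law of $X$, which exists because the network regenerates whenever it empties.

\begin{thm}[Steady state]\label{thm:steady}
Under Assumptions~\ref{ass:basic} and \ref{ass:slack},
\[
\sum_j\Big|\E X_j(\infty)-\frac{\sigma^2\nu_j}2\,e^{-2(1-\rho)w^*/\sigma^2}\int_{y_j}^\infty\frac{dx}{(1-\rho+\psi(x))^2}\Big|=o(n).
\]
\end{thm}

We next consider networks with \emph{random ratios}. Let $\zeta_1,\dots,\zeta_N$ be i.i.d.\ with a fixed bounded density $f$ on an interval $[\zeta_-,1]$, where $\zeta_->0$. Assume that $f$ is continuous and positive at $1$. Let $P$ be deterministic, and let $\rho_j/K_j$ be proportional to $\zeta_j$. The other parameters may depend on $\zeta$, subject to Assumption~\ref{ass:basic}. For example, one may fix the rates and take $K_j=n\rho_j/\zeta_j$, or fix integer limits and randomize the mean service times. Almost surely there is a unique bottleneck, which we denote by $*$.

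\begin{thm}[The threshold for SSC]\label{thm:random}
Consider networks with random ratios that satisfy Assumption~\ref{ass:basic} and $N\log^2n=o(n)$. Then \eqref{eq:main1} and \eqref{eq:main2} hold, and the conclusion of Theorem~\ref{thm:steady}, with expectations conditional on $\zeta$, holds in probability. Furthermore:
\begin{enumerate}
\item[(i)] If $N=o(\sqrt n)$, then $|Q(t)-\Delta(W(t))|=o(n)$, where
\[
\Delta_j(w)=r\rho_j\min\{w/w^*,1\}+\ind{j=*}(w-w^*)^+/\tau_* .
\]
\item[(ii)] If $\liminf N/\sqrt n>0$, there are no maps $\Delta:[0,\infty)\to\mathbb R^N$, Lipschitz in $|\cdot|$ with one common constant, such that $|Q(n^2)-\Delta(W(n^2))|=o(n)$. Here the maps may depend on $n$ and $\zeta$.
\item[(iii)] Suppose that $N/\sqrt n\to\infty$, that $\lambda$ and $\beta$ are deterministic, and that $K_j=n\rho_j/\zeta_j$. Let $\kappa=f(1)\sum_j\tau_j\gamma_j/G_{jj}$. Then $\max_jQ_j(t)=O(n^{3/2}/N)$, and
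\[
Q_*(t)=\frac{\gamma_*}{G_{**}}\sqrt{\frac2\kappa}\int_0^t\sqrt{\cm_t'(s)}\,ds+o\big(n^{3/2}/N\big).
\]
\end{enumerate}
\end{thm}

The map in (i) is the lifting map of \cite{AVZZ}, written for $N$ nodes. In case (iii), any set of $o(N/\sqrt n)$ nodes holds only $o(n)$ customers, even if it includes the bottleneck. Our assumptions exclude nodes without external arrivals, and also $N$ of order $n$, where the limits $K_j$ stay bounded.

The proofs occupy the rest of the paper and proceed as follows.
\begin{enumerate}
\item In Section~\ref{ss:work} we control the workload and the noise.
\item In Section~\ref{ss:trunc} we prove \eqref{eq:main1}.
\item In Section~\ref{ss:compare} we compare the excess with the fluid queues \eqref{eq:b}.
\item In Section~\ref{ss:main} we apply Proposition~\ref{prop:invert} and obtain \eqref{eq:main2}.
\item Theorems~\ref{thm:steady} and \ref{thm:random} are derived in Sections~\ref{ss:steady} and \ref{ss:ssc}.
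\end{enumerate}
Assumptions~\ref{ass:basic} and \ref{ass:slack} are in force up to the end of Section~\ref{ss:steady}.

\subsection{The total workload and the noise}\label{ss:work}

The ratio $w^*/n$ and the variance $\sigma^2$ stay in compact subsets of $(0,\infty)$. By passing to subsequences, we may assume that they converge. By the classical heavy-traffic theorem for a single-server queue \cite[Chapter~6]{CY}, the process $W(n^2\cdot)/n$ then converges in distribution to an RBM that starts at zero, with drift $-\theta$ and variance $\lim\sigma^2$. Put
\[
Z_a(t)=V(t)-F_t(a/n)=\max_{s\le t}\{V[s,t]-a(t-s)/n\}.
\]
The limit has continuous paths, so for every $\eps>0$,
\begin{equation}\label{eq:Z}
\lim_{a\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\sup_{t\le Tn^2}Z_a(t)>\eps n\Big)=0 .
\end{equation}

\begin{lem}\label{lem:work}
We have $|Q(t)|=O(n)$ and $\tau^TQ(t)=W(t)+o(n)$.
\end{lem}

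\begin{proof}
Consider the customers who arrive by time $Tn^2$. Their total number of visits to node $j$ is compound Poisson, with mean $\gamma_jTn^2$ and variance at most $2G_{jj}\gamma_jTn^2$. By Chebyshev's inequality, with probability at least $1-CN^2/n^2$,
\begin{equation}\label{eq:visits}
\text{each node receives at most $Cn^2/N$ visits by time $Tn^2$.}
\end{equation}
With probability tending to one, none of these customers has a total requirement above $C\log n$. The customers in service then contribute at most $CN\log n$ to $W$ and to $\tau^TQ$.

At an arrival or a service completion, condition on the evolution so far. The remaining requirements of the customers not in service are independent, and each is distributed as $s_j$ for a customer at node $j$. They do not change before the next such epoch. Bernstein's inequality and a union bound over the first $n^3$ epochs show that, with probability tending to one,
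\[
|W(t)-\tau^TQ(t)|\le C\sqrt{|Q(t)|\log n}+CN\log n,\qquad t\le Tn^2 .
\]
Since $W=O(n)$ and $\tau_j\ge c$, both claims follow.
\end{proof}

Let $\eps_n=N\log n/n$, which tends to zero, and let $\Lambda=n\sqrt{N\log N}$.

\begin{lem}\label{lem:noise}
With probability tending to one, the following bounds hold for all $j$, all $s\le t\le Tn^2$ and all $\eta\in(0,1]$:
\begin{align}
\frac{|\xi_j[s,t]|}{r\gamma_j}&\le\eta\,u[s,t]+\frac{C\eps_n}\eta,\label{eq:local}\\
\frac{|\xi_j(t)|}{\gamma_j}&\le C\Lambda.\label{eq:global}
\end{align}
\end{lem}

\begin{proof}
Let $E_j$ count the external arrivals at node $j$, and let $D_j$ count its service completions. Then
\[
\xi_j=(E_j-\lambda_jt)+\sum_lp_{lj}(D_l-\mu_lT_l)-(D_j-\mu_jT_j)+\Phi_j,
\]
where $\Phi_j$ is the number of customers routed to $j$ minus $\sum_lp_{lj}D_l$. Note that $\sum_lp_{lj}\le C$. We work on the event \eqref{eq:visits}.

Apply Bernstein's inequality to every block of consecutive service times among the first $n^3$ at each node. With probability tending to one, every block of length $m$ has a sum within $C(\sqrt{m\log n}+\log n)$ of its mean. The amount $T_l[s,t]$ differs from the sum of a block of length $D_l[s,t]$ by at most two service times. Hence $D_l[s,t]\le C(T_l[s,t]+\log n)$, and
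\[
|(D_l-\mu_lT_l)[s,t]|\le C\big(\sqrt{T_l[s,t]\log n}+\log n\big).
\]
The same argument, applied to the interarrival times multiplied by $\lambda_j$, gives this bound for $E_j-\lambda_jt$, with $\lambda_j(t-s)$ in place of $T_l[s,t]$.

Indexed by the successive service completions in the network, $\Phi_j$ is a martingale. Its increments are bounded by one, and a completion at $l$ adds at most $p_{lj}$ to its predictable variance. By Freedman's inequality \cite{Fr}, the probability that such a martingale deviates by $x$ while its predictable variance is at most $v$ does not exceed $2e^{-x^2/(2v+2x)}$. A union bound over $j$, the starting index and the integers $v\le n^3$ gives
\[
|\Phi_j[s,t]|\le C\Big(\sqrt{\textstyle\sum_lp_{lj}D_l[s,t]\log n}+\log n\Big).
\]

Both $T_l[s,t]$ and $\lambda_j(t-s)$ are at most $C(n/N)u[s,t]$. Thus $|\xi_j[s,t]|/(r\gamma_j)\le C\sqrt{\eps_nu[s,t]}+C\eps_n$, which implies \eqref{eq:local}.

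For \eqref{eq:global}, only sums that start at time zero are needed, and their variances are at most $Cn^2/N$. By the maximal forms of the same inequalities, each of the $3N$ sums stays below $Cn\sqrt{\log N/N}$ with probability at least $1-N^{-2}$. The boundary terms, of order $\log n$, are smaller.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:noise}. Letting $s\uparrow t$ in \eqref{eq:local} shows that the jumps of $z_j$, and hence those of $\phi_0$, are at most $C\eps_n$.

\subsection{The truncated queue lengths}\label{ss:trunc}

We begin with an estimate for a node whose inflow is too small to sustain its queue.

\begin{lem}\label{lem:drain}
Let $0<h\le k_j$ and $\eta\in(0,1]$. If $\iota_j\le h-\eta$ on $[s,t)$, then
\[
\beta_j(z_j(t)-h)^+\le\Big(\beta_j(z_j(s)-h)-\frac\eta2u[s,t]\Big)^++\frac{C\eps_n}\eta .
\]
\end{lem}

\begin{proof}
Assume that $z_j(t)>h$, and let $[s',t]$ be the largest subinterval of $[s,t]$ ending at $t$ on which $z_j>h$. On it, $\phi_j\ge h$. By \eqref{eq:clock} and \eqref{eq:local}, $\beta_jz_j[s',t]\le-\eta u[s',t]/2+C\eps_n/\eta$. Either $s'=s$, or $z_j(s')\le h+C\eps_n$.
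\end{proof}

Let $A_\eps=\{j:k_j\le1+\eps\}$. By the first part of Assumption~\ref{ass:slack},
\begin{equation}\label{eq:A}
\liminf_{n\to\infty}|A_\eps|/N>0\quad\text{for each }\eps>0,\qquad\lim_{\eps\downarrow0}\limsup_{n\to\infty}|A_\eps|/N=0 .
\end{equation}

\begin{lem}\label{lem:ceiling}
Let $\eps\in(0,1)$. For large $n$ we have $\phi_j\le1+\eps$ on $[0,Tn^2]$ for all $j\ge0$. In particular, $X_j=0$ on this interval for $j\notin A_\eps$.
\end{lem}

\begin{proof}
It suffices to consider $j\ge1$. Suppose that $t$ is the first time at which some $\phi_j$ exceeds $1+\eps$. Then $k_j>1+\eps$. The nodes $l\in A_{\eps/2}$ have $\phi_l\le1+\eps/2$, and by \eqref{eq:A} their total load is bounded away from zero. Before time $t$, therefore, $\phi_0$ is less than $1+\eps$ by a fixed amount. Since $\tilde p_{j0}\ge c$, we get $\iota_j\le1+\eps-2\eta$ on $[0,t)$, with $\eta>0$ independent of $n$. Lemma~\ref{lem:drain} with $s=0$ and $h=1+\eps-\eta$ gives $\beta_j\eta\le C\eps_n/\eta$. This is false for large $n$.
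\end{proof}

Thus most nodes never exceed their limits, and their dynamics are linear.

\begin{lem}\label{lem:equil}
We have $\sum_{j\ge1}\rho_j|\phi_j(t)-\phi_0(t)|=o(1)$.
\end{lem}

\begin{proof}
For $x\in\mathbb R^N$ let $\bar x=\sum_j\rho_jx_j/\rho$, and define
\[
(\gen x)_j=\mu_j\Big(\tilde p_{j0}\bar x+\sum_{l\ge1}\tilde p_{jl}x_l-x_j\Big).
\]
This is the generator of a Markov chain with bounded jump rates. From every state the chain is resampled from the law $(\rho_j/\rho)$ at rate at least $c$. Hence $e^{v\gen}$ contracts the oscillation $\max_jx_j-\min_jx_j$ by a factor $e^{-cv}$. The identities $\tau^T\lambda=\rho$ and $(I-P)\tau=\beta$ give $\sum_j\tau_j\rho_j(\gen x)_j=0$. So the measure $(\tau_j\rho_j)$ is invariant. In the norm $\|x\|=\sum_j\tau_j\rho_j|x_j|$, the semigroup is therefore a contraction, and $\gen$ has norm at most $C$.

Fix $\eps$ and put $x_j=\phi_j\ind{j\notin A_\eps}$. By Lemma~\ref{lem:ceiling}, $x_j=z_j$ for $j\notin A_\eps$. Also $|\phi_0-\bar\phi|\le C/n$. Hence \eqref{eq:clock} reads
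\[
dx=(\gen x+e)\,du+d\omega,\qquad \omega_j=\ind{j\notin A_\eps}\frac{\xi_j}{r\rho_j}.
\]
Here $e_j=-(\gen x)_j$ for $j\in A_\eps$, and $e_j$ is within $C/n$ of $(\gen(\phi-x))_j$ otherwise. Since $\phi$ is bounded, $\|e\|\le C|A_\eps|/N+C/n$.

Apply the variation-of-constants formula over the last $m$ units of the clock $u$. If $u(t)<m$, start at time zero, where $x=0$. By \eqref{eq:local} with $\eta=\sqrt{\eps_n}$, the increments of $\omega$ over such a window tend to zero uniformly. After an integration by parts, their contribution is $o(1)$ for fixed $m$. Thus the $\|\cdot\|$-distance from $\phi(t)$ to the constant vectors is at most
\[
Ce^{-cm}+C(1+m)|A_\eps|/N+o(1).
\]
Let $n\to\infty$, then $\eps\downarrow0$, and then $m\to\infty$. By \eqref{eq:A} the distance tends to zero. Finally, a constant that is close to $\phi$ in $\|\cdot\|$ is close to $\bar\phi$, and hence to $\phi_0$.
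\end{proof}

\begin{prop}\label{prop:trunc}
Relation \eqref{eq:main1} holds, and $\tau^TX(t)=V(t)+o(n)$.
\end{prop}

\begin{proof}
By Lemmas~\ref{lem:work} and \ref{lem:equil},
\begin{equation}\label{eq:split}
W=w^*\phi_0+\tau^TX+o(n).
\end{equation}
Both claims follow once we show that $\phi_0=\min\{W/w^*,1\}+o(1)$. The upper bound on $\phi_0$ follows from \eqref{eq:split} and Lemma~\ref{lem:ceiling}.

For the lower bound, fix $\eps\in(0,1)$ and a time $t$ with $\phi_0(t)<1-\eps$. Let $[s,t]$ be the largest interval ending at $t$ on which $\phi_0<1-\eps$. Lemma~\ref{lem:ceiling}, applied with a small multiple of $\eps$, gives $\iota_j\le1-c\eps$ on this interval for every $j$. Also $ru[s,t]\ge t-s$. Lemma~\ref{lem:drain} with $h=k_j$ yields
\[
X_j(t)\le\Big(X_j(s)-\frac{c\eps(t-s)}N\Big)^++\frac{C\log n}\eps .
\]

If $s=0$ or $t-s\ge n^{3/2}N^{1/2}$, the first term vanishes for all $j$, because $|X|=O(n)$ and $N=o(n)$. Then $\tau^TX(t)=o(n)$, and \eqref{eq:split} gives $\phi_0(t)=W(t)/w^*+o(1)$.

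Otherwise $s>0$ and $t-s=o(n^2)$, so $W(t)=W(s)+o(n)$. Since $\tau^TX(t)\le\tau^TX(s)+o(n)$, relation \eqref{eq:split} gives $\phi_0(t)\ge\phi_0(s)-o(1)\ge1-\eps-o(1)$. As $\eps$ is arbitrary, the lower bound follows.
\end{proof}

\subsection{Comparison with the fluid queues}\label{ss:compare}

We now take $Y(t)=t-ru(t)$ in \eqref{eq:b}, so that
\begin{equation}\label{eq:bnet}
b_y(t)=\max_{s\le t}\{(1-y)(t-s)-ru[s,t]\}.
\end{equation}
For a node $l$ and a time $s$, let $s^l$ be the left endpoint of the largest interval ending at $s$ on which $Q_l\ge K_l$. If $Q_l(s)<K_l$, put $s^l=s$. Then
\begin{equation}\label{eq:start}
\phi_l=k_l\ \text{ on }[s^l,s),\qquad Q_l(s^l)/\gamma_l\le Cn .
\end{equation}

The first comparison is an upper bound for nodes whose slack is not too small.

\begin{lem}\label{lem:upper}
If $y_j>0$, then
\[
Q_j(t)\le\frac CN\big(b_{y_j/2}(t)+n\big)+\frac{C\log n}{y_j}.
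\]
Consequently, for each $a$, we have $\sum_{j\notin H_a}X_j(t)=o(n)$ uniformly over the zeros $t$ of $b_{x_a}$.
\end{lem}

\begin{proof}
Fix $t$, and write $y=y_j$ and $b=b_{y/2}(t)$. For $l\ge0$ and $s\le t$, put
\[
J_l(s)=r\int_s^t(\phi_l-k_j)\,du,\qquad J=\max_{l\ge1}\max_{s\le t}J_l(s)\ge0 .
\]
By \eqref{eq:bnet}, $t-s\le(b+ru[s,t])/(1-y/2)$. Since $k_j=1/(1-y)$, this gives
\[
J_0(s)=t-s-k_jru[s,t]\le2b-\frac y2\,ru[s,t].
\]

If $k_l<k_j$, then $J_l\le0$. If $k_l\ge k_j$, then $J_l(s)\le J_l(s^l)$ by \eqref{eq:start}. Equation \eqref{eq:clock} on $[s^l,t]$ then gives
\[
J_l(s)+\frac{Q_l(t)}{\gamma_l}\le\frac{Q_l(s^l)}{\gamma_l}+\sum_{i\ge0}\tilde p_{li}J_i(s^l)+\frac{\xi_l[s^l,t]}{\gamma_l}\le Cn+(1-c)J+2b+\frac{CN\log n}y .
\]
In the last step we used $\tilde p_{l0}\ge c$, and \eqref{eq:local} with $\eta=cy/2$. Maximizing over $l$ and $s$ shows that $J\le C(n+b+N\log n/y)$. Taking $l=j$ and $s=t$ proves the first claim.

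If $b_{x_a}(t)=0$, then $b_{y_j/2}(t)=0$ for all $j\notin H_a$. By Lemma~\ref{lem:ceiling}, only nodes in $A_\eps$ have an excess. Hence
\[
\sum_{j\notin H_a}X_j(t)\le\frac{Cn|A_\eps|}N+C\log n\sum_{j\notin H_a}\frac1{y_j},
\]
and the second claim follows from \eqref{eq:A} and \eqref{eq:sparse}.
\end{proof}

The second comparison is two-sided. It concerns $(GX)_j$, the mean number of services that the excess customers will still need at node $j$. Counting these services, rather than the customers at $j$, allows for customers who are held up on their way to $j$.

\begin{lem}\label{lem:lag}
For every $j$ and $t\le Tn^2$, we have $Q_j(t)\le C(b_0(t)+\Lambda)/N$ and
\[
\Big|\frac{(GX(t))_j}{G_{jj}}-\nu_jb_{y_j}(t)\Big|\le\frac CN\Big(\Lambda+n^2y_j\sum_{l:y_l<y_j}G_{jl}\Big).
\]
\end{lem}

\begin{proof}
Let $L_l(t)=t-T_l(t)/\rho_l=t-r\int_0^t\phi_l\,du$, and let $\tilde P=(\tilde p_{li})_{l,i\ge1}$. The entries of $(I-\tilde P)^{-1}$ are $G_{li}\gamma_i/\gamma_l$. By \eqref{eq:balance},
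\begin{equation}\label{eq:L}
L_l-(\tilde PL)_l=\frac{Q_l-\xi_l}{\gamma_l},\qquad\text{so that}\qquad \gamma_lL_l=(GQ)_l-(G\xi)_l .
\end{equation}
By \eqref{eq:global} and $M_l\le Cn/N$, we obtain
\begin{equation}\label{eq:LX}
|L_l-(GX)_l/\gamma_l|\le C\Lambda .
\end{equation}
In particular, $L_l\ge-C\Lambda$.

Fix $j$ and put $b(t)=k_jb_{y_j}(t)=\max_{s\le t}\{t-s-k_jru[s,t]\}$. Since $\phi_j\le k_j$, we have $L_j[s,t]\ge t-s-k_jru[s,t]$. Therefore $L_j\ge b-C\Lambda$.

For the upper bound, let $U_l=\max_{t\le Tn^2}(L_l(t)-b(t))^+$. Suppose that $y_l\ge y_j$. By \eqref{eq:start},
\[
L_l[t^l,t]=t-t^l-k_lru[t^l,t]\le b[t^l,t].
\]
By \eqref{eq:L}, \eqref{eq:start} and \eqref{eq:global}, we also have $L_l(t^l)\le b(t^l)+(\tilde PU)_l+C\Lambda$. Adding the two inequalities gives
\begin{equation}\label{eq:U}
U_l\le(\tilde PU)_l+C\Lambda\qquad\text{if }y_l\ge y_j .
\end{equation}

If $j$ is a bottleneck, \eqref{eq:U} holds for all $l$. The row sums of $\tilde P$ are at most $1-c$, so $L_l\le b_0+C\Lambda$ for all $l$. With \eqref{eq:LX}, this proves the first claim.

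For general $j$ we have $b_0(t)-b(t)\le y_jt$. Thus $U_l\le C\Lambda+Tn^2y_j$ for all $l$. Together with \eqref{eq:U}, this gives
\[
U_l\le(\tilde PU)_l+C\Lambda+Tn^2y_j\ind{y_l<y_j}\qquad\text{for all }l .
\]
Applying $(I-\tilde P)^{-1}$ yields $U_j\le C\Lambda+Cn^2y_j\sum_{l:y_l<y_j}G_{jl}$. The second claim now follows from \eqref{eq:LX}.
\end{proof}

\subsection{The convex-minorant approximation}\label{ss:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to prove \eqref{eq:main2}. Fix $a$ and write $H=H_a$. Let $h_{jl}=G_{jl}/G_{jj}$, the probability that a customer who starts at $l$ ever visits $j$. Put $\tilde X_j=\sum_lh_{jl}X_l$. By Lemma~\ref{lem:lag}, \eqref{eq:xa} and \eqref{eq:sparse},
\begin{equation}\label{eq:head}
\sum_{j\in H}|\tilde X_j-\nu_jb_{y_j}|\le\frac CN\big(|H|\Lambda+n^2x_a\chi_a\big)=o(n).
\end{equation}

Let $d_l=\tau_l-\sum_{j\in H}h_{jl}\tau_j$, so that $\tau^TX=\sum_{j\in H}\tau_j\tilde X_j+\sum_ld_lX_l$. For $l\in H$ we have $|d_l|\le C\chi_a$. For $l\notin H$ we have $d_l=\beta_l+\sum_ip_{li}d_i$. Iterating this identity until the customer reaches $H$ or leaves gives $d_l\ge\beta_l-C\chi_a$. Hence, for large $n$,
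\[
R:=\sum_{l\notin H}d_lX_l\quad\text{lies between}\quad c\sum_{l\notin H}X_l\quad\text{and}\quad C\sum_{l\notin H}X_l .
\]
By Proposition~\ref{prop:trunc} and \eqref{eq:head},
\[
V=\sum_{j\in H}\pi_jb_{y_j}+R+o(n).
\]
By Lemma~\ref{lem:upper}, $R=o(n)$ on the zeros of $b_{x_a}$. Thus \eqref{eq:hyp} holds with $\bar v=a/n$ and $\delta=o(n)$. Since $t\bar v\le Tan$, Proposition~\ref{prop:invert} gives
\begin{equation}\label{eq:applied}
\int_0^{a/n}|\tilde\ell-\ell_t|\,dv=o(n),\qquad R+\psi'(x_a)b_{x_a}\le Z_a+o(n),
\end{equation}
and
\[
\sum_j|\ind{j\in H}\nu_jb_{y_j}-q_j|\le CZ_a+o(n).
\]

Finally, the column sums of $G$ are bounded, so
\[
\sum_{j\in H}|\tilde X_j-X_j|+\sum_{l\notin H}X_l\le CR+\chi_a|X|\le CZ_a+o(n).
\]
Combining the last two displays with \eqref{eq:head}, we get $|X-q|\le CZ_a+o(n)$, where $C$ does not depend on $a$. Letting $a\to\infty$ and using \eqref{eq:Z} completes the proof.
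\end{proof}

\subsection{The steady state}\label{ss:steady}

\begin{proof}[Proof of Theorem~\ref{thm:steady}]
By the Pollaczek--Khinchine formula, the stationary workload has second moment at most $Cn^2$. It stochastically dominates $W(t)$ for every $t$. Since $\E[W(t)\mid Q(t)]\ge c(|Q(t)|-N)$, we get $\E|Q(t)|^2\le Cn^2$ for all $t$, and also in steady state. Moreover $\tau^Tq=V\le W$. By uniform integrability, \eqref{eq:main2} therefore holds in mean at $t=Tn^2$.

Feed a stationary network and an empty network with the same customers, each carrying its own route and service times. The two networks coincide from the first time at which the stationary one is empty. This time has mean at most $Cn^2$. By the Markov and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:couple}
\sum_j|\E X_j(\infty)-\E q_j(Tn^2)|\le C'nT^{-1/2}+o(n),
\end{equation}
where $C'$ does not depend on $T$.

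Put $p=e^{-2(1-\rho)w^*/\sigma^2}$ and $\bar\ell(v)=\tfrac12p\sigma^2(1-\rho+v)^{-2}$. By \eqref{eq:lift2} and Fubini's theorem,
\begin{equation}\label{eq:meanerr}
\sum_j\tau_j\Big|\E q_j(t)-\nu_j\int_{y_j}^\infty\bar\ell(\psi(x))\,dx\Big|\le\int_0^\infty|\E\ell_t(v)-\bar\ell(v)|\,dv .
\end{equation}
In the rest of the proof, $p$ and $\sigma^2$ denote their limits along the subsequence. We claim that for $a\in(0,\infty]$, with $F_t(\infty)=V(t)$,
\begin{equation}\label{eq:claim}
\lim_{T\to\infty}\lim_{n\to\infty}\frac1n\E F_{Tn^2}(a/n)=\frac{p\sigma^2}2\Big(\frac1\theta-\frac1{\theta+a}\Big)=\lim_{n\to\infty}\frac1n\int_0^{a/n}\bar\ell(v)\,dv .
\end{equation}
All these functions are concave and nondecreasing in $a$. At each passage to the limit their derivatives therefore converge almost everywhere. By the case $a=\infty$ and Scheff\'e's lemma, they converge in $L^1$. So the claim shows that the right-hand side of \eqref{eq:meanerr}, at $t=Tn^2$ and divided by $n$, vanishes in the iterated limit. With \eqref{eq:couple}, this proves the theorem.

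To prove \eqref{eq:claim}, let $\mathcal W$ be a two-sided stationary RBM with drift $-\theta$ and variance $\sigma^2$, and let $w=\lim w^*/n$. We use weak convergence and uniform integrability, and then couple the RBM started at zero with the stationary one. This shows that the iterated limit is the mean of
\[
\mathcal F_w(a)=\min_{s\ge0}\{(\mathcal W(-s)-w)^++as\}.
\]
This variable vanishes unless $\mathcal W(0)>w$, which has probability $p$. It depends on the path $s\mapsto\mathcal W(-s)-w$ only up to the first zero of this path. The process $\mathcal W$ is reversible and $\mathcal W(0)$ is exponential. Hence the law of the stopped path, given $\mathcal W(0)>w$, does not depend on $w$. Thus $\E\mathcal F_w(a)=p\,\E\mathcal F_0(a)$.

By Lemma~\ref{lem:nest}, with the starting time sent to $-\infty$, the difference $\mathcal W(0)-\mathcal F_0(a)$ is the value of a stationary RBM with drift $-(\theta+a)$. Its mean is $\sigma^2/(2(\theta+a))$. This proves \eqref{eq:claim}.
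\end{proof}

\subsection{State-space collapse}\label{ss:ssc}

We now turn to random ratios, for which $y_j=1-\zeta_j/\zeta_*$. Let $\mathcal N(x)$ be the number of nodes with $y_j\le x$, so that $c\,\mathcal N(x)/N\le\psi'(x)\le C\mathcal N(x)/N$. We have $1-\zeta_*=O(1/N)$. Given the index $*$ and a value of $\zeta_*$ close to one, the other slacks are i.i.d. Their density is at most $C$, and at least $c$ near zero. Thus, conditionally and for small $x$,
\begin{equation}\label{eq:binom}
\mathcal N(x)-1\ \text{ is binomial, with mean between $cNx$ and $CNx$.}
\end{equation}

\begin{lem}\label{lem:random}
Under the hypotheses of Theorem~\ref{thm:random}, we have $x_a=O(n^{-1/2})$ for each $a$, and the convergences in Assumption~\ref{ass:slack} hold in probability.
\end{lem}

\begin{proof}
The empirical law of the slacks converges to the law of $1-\zeta_1$, which has the required properties.

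If $N\le\sqrt n$, the bound on $x_a$ follows from \eqref{eq:xa}. If $N>\sqrt n$, then \eqref{eq:binom} and Chebyshev's inequality give $\psi'(m/\sqrt n)\ge cm/\sqrt n$ with probability at least $1-C/m-o(1)$. On this event $\psi(2m/\sqrt n)\ge cm^2/n$, which exceeds $a/n$ for large $m$.

It follows that, with probability as close to one as we wish, $H_a$ is contained in $H'=\{j:y_j\le m/\sqrt n\}$ for a fixed $m$. By \eqref{eq:binom}, $|H'|=O(1+N/\sqrt n)$, so $|H'|^2\log N=o(N)$. Given its size, $H'$ is a uniformly distributed set of nodes. The matrix $G$ is deterministic and its entries sum to at most $CN$. Hence the conditional mean of $\sum_{j,l\in H',\,j\ne l}G_{jl}$ is at most $C|H'|^2/N=o(1)$.

Finally, with probability tending to one, all positive slacks exceed $N^{-2}$. A first-moment bound then gives $\sum_{j\ne*}1/y_j=O(N\log N)$. Since $N\log^2n=o(n)$, the last condition in \eqref{eq:sparse} follows.
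\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
By Lemma~\ref{lem:random}, every subsequence has a further subsequence along which Assumption~\ref{ass:slack} holds almost surely. Conditioning on $\zeta$ gives the first assertions, and makes all the estimates above available.

\emph{Part (i).} By \eqref{eq:xa} and \eqref{eq:binom}, the probability that $\mathcal N(x_a)>1$ is at most $CaN^2/n+o(1)$, which tends to zero. If $\mathcal N(x_a)=1$, then \eqref{eq:tail} gives $\sum_{j\ne*}\tau_jq_j\le Z_a$. Since $\tau^Tq=V$, the claim follows from \eqref{eq:Z}, \eqref{eq:main1} and \eqref{eq:main2}.

\emph{Part (ii).} Let $t=n^2$ and $\Theta=\sum_{j:y_j\le x_1}\tau_jX_j(t)$. This is a Lipschitz function of $Q(t)$, with constant at most $C_0$. By \eqref{eq:main2},
\[
\Theta=\int_0^tg(\cm_t'(s))\,ds+o(n),\qquad g(v)=\sum_{j:y_j\le x_1}\pi_j(\psi^{-1}(v)-y_j)^+ .
\]
We have $\min\{v,1/n\}\le g(v)\le v$. For $v=\psi(x)$ we also have $g(v)\le x\psi'(x_1)$ and $v\ge\frac x2\psi'(x/2)$. Hence $g(v)/v\le2\psi'(x_1)/\psi'(x/2)$.

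Now use $N\ge c\sqrt n$. By \eqref{eq:binom} and Lemma~\ref{lem:random}, the sequence $\sqrt n\,\psi'(x_1)$ is tight. For fixed $m$, the sequence $n\psi(2m/\sqrt n)$ is tight, and $\sqrt n\,\psi'(m/\sqrt n)\ge cm$ with probability at least $1-C/m-o(1)$. Choose first $m$ and then $a$ large. For large $n$, with probability at least $1/2$, the parameters satisfy $g(v)\le v/2$ for all $v\ge a/n$. For such parameters, \eqref{eq:F} gives
\begin{equation}\label{eq:two}
F_t(1/n)-o(n)\le\Theta\le\tfrac12V(t)+\tfrac12F_t(a/n)+o(n).
\end{equation}

Fix a small $\eps>0$, and consider two events. On the first, $V(n^2s)/n$ stays within $\eps$ of $(s-\frac12)^+$ for $s\in[0,1]$. On the second, it stays within $\eps$ of $(\frac12-4a(1-s))^+$. An RBM started at zero gives positive probability to every uniform neighbourhood of a nonnegative continuous path from zero. Since $w^*/n$ and $\sigma^2$ lie in compact sets, both events have conditional probability bounded away from zero for large $n$, uniformly in $\zeta$.

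By \eqref{eq:two}, $\Theta/n\ge\frac12-\eps-o(1)$ on the first event, and $\Theta/n\le\frac5{16}+\eps+o(1)$ on the second. On both events, $W(t)$ is within $\eps n$ of $w^*+n/2$. If maps $\Delta$ as in (ii) existed, then on both events $\Theta/n$ would be within $C\eps+o(1)$ of the same function of $\zeta$. For small $\eps$ this is a contradiction.

\emph{Part (iii).} Here $y_j=1-\zeta_j+o(n^{-1/2})$ uniformly in $j$, and $\pi_j/k_j=\tau_j\gamma_j/G_{jj}$ is deterministic. The sum
\[
\sqrt n\sum_j\frac{\pi_j}{k_j}\ind{1-\zeta_j\le x/\sqrt n}
\]
has mean $\kappa x+o(1)$ and variance at most $Cx\sqrt n/N$, which tends to zero. By monotonicity, $\sqrt n\,\psi'(x/\sqrt n)=\kappa x+o(1)$ uniformly on bounded sets of $x$. Consequently, for fixed $a$,
\begin{equation}\label{eq:sqrt}
\psi^{-1}(v)=\sqrt{2v/\kappa}+o(n^{-1/2})\qquad\text{uniformly in }v\le a/n .
\end{equation}
By \eqref{eq:applied},
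\begin{equation}\label{eq:bsmall}
b_{x_a}(t)\le C\sqrt n\,Z_a(t)+o(n^{3/2}),
\end{equation}
with $C$ independent of $a$. Hence $b_0(t)\le b_{x_a}(t)+x_at=O(n^{3/2})$. Since $\Lambda=o(n^{3/2})$, Lemma~\ref{lem:lag} gives $\max_jQ_j=O(n^{3/2}/N)$ and
\[
X_*+\sum_{l\ne*}h_{*l}X_l=\nu_*b_0+o(n^{3/2}/N).
\]
The nodes of $H_a$ contribute at most $\chi_a\max_jQ_j=o(n^{3/2}/N)$ to the sum. By Lemma~\ref{lem:upper}, the other nodes contribute at most
\[
\frac CN(b_{x_a}+n)+\frac{C\log n}{x_a}=\frac CNb_{x_a}+o(n^{3/2}/N).
\]
As $K_*=o(n^{3/2}/N)$, we obtain
\begin{equation}\label{eq:Qstar}
|Q_*-\nu_*b_0|\le\frac CN\sqrt n\,Z_a+o(n^{3/2}/N).
\end{equation}

It remains to identify $b_0$. We have $b_0(t)-b_{x_a}(t)=\int_0^{x_a}\tilde\ell(\psi(x))\,dx$. Replacing $\tilde\ell$ by $\ell_t$ changes this integral by $o(n^{3/2})$. Indeed, the interval $[0,\eps/\sqrt n]$ contributes at most $T\eps n^{3/2}$. On the rest we have $\psi'\ge c\eps/\sqrt n$, so \eqref{eq:applied} applies. By \eqref{eq:sqrt},
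\[
\int_0^{x_a}\ell_t(\psi(x))\,dx=\int_0^t\psi^{-1}\big(\min\{\cm_t'(s),a/n\}\big)\,ds=\sqrt{\frac2\kappa}\int_0^t\sqrt{\min\{\cm_t'(s),a/n\}}\,ds+o(n^{3/2}).
\]
Removing the truncation changes the last integral by at most $\sqrt{n/a}\int_0^t(\cm_t'(s)-a/n)^+ds=\sqrt{n/a}\,Z_a(t)$. Together with \eqref{eq:bsmall}, this gives
\[
\Big|b_0(t)-\sqrt{\frac2\kappa}\int_0^t\sqrt{\cm_t'(s)}\,ds\Big|\le C\sqrt n\,Z_a(t)+o(n^{3/2}).
\]
Since $\nu_*=\gamma_*/G_{**}$, the claim follows from \eqref{eq:Qstar} and \eqref{eq:Z} by letting $a\to\infty$.
\end{proof}

\end{document}
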